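# Nonparametric estimation of the whole generator of FBSDEs with random terminal time from one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of the generator $f(x,y,z)$ of an FBSDE with random terminal time, as a function of all its $2d+1$ variables. The forward coefficients and the riskless rate are known, and $f$ is Lipschitz and nonincreasing in $y$. We construct one bounded terminal condition for which a single trajectory determines $f$ on a prescribed compact set, including the points that the trajectory never visits. If the sampling interval is $1/n$ and $Y$ is observed with noise of size $\varepsilon$, the uniform error is at most
$$\max\{n^{-1/(2d+1)},\ (\varepsilon^2/n)^{1/(6d+5)}\}$$
up to a factor $n^{o(1)}$. When $\varepsilon$ is bounded below by a power of $1/n$, no choice of terminal condition and estimator improves this rate.

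## 1 Introduction

Since the work of Pardoux and Peng [16], BSDEs have served as models of nonlinear prices, utilities and risk measures. With a random terminal time they represent semilinear elliptic PDEs [17]. The model is specified by its generator, which is seldom known. Peng [18, Section 3] asked how the generator can be found by testing, that is, by submitting terminal conditions and recording their evaluations. In this paper we show that one test, observed along one trajectory, is enough, and we determine its best possible accuracy.

We work with the FBSDE
$$
\begin{cases}
X_t=x_0+\int_0^t b(X_u)\,du+\int_0^t\sigma(X_u)\,dW_u,\\[2pt]
Y_t=\xi+\int_{t\wedge\tau}^{\tau}f(X_u,Y_u,Z_u)\,du-\int_{t\wedge\tau}^{\tau}Z_u\cdot dW_u .
\end{cases}\tag{1.1}
$$
Here $W$ is a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, $\tau$ is the exit time of $X$ from a bounded domain, and $Y$ is scalar.

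Statistical work on BSDEs has concerned parametric generators, or the values of the generator along the observed solution. Su and Lin [21] treated a linear generator, and Chen and Lin [7] used local linear smoothing. Ogihara and Stadje [15] estimated a parameter from an ergodic solution. In [10] the equation is fitted to one trajectory by sparse regression. Our starting point is the paper of Ji, Yu and Zhu [13], who use one trajectory to estimate the composite function $x\mapsto f(x,u(x),\sigma^*\nabla u(x))$, where $Y=u(X)$. As they point out, their consistency result needs a diverging local time and does not cover exit times. The composite function also describes $f$ only on a $d$-dimensional graph, so it does not determine the evaluation of other terminal conditions.

The known results on the whole generator use infinitely many terminal conditions and exact data. They include the uniqueness theorem of Chen [8], the representation theorem of Briand, Coquet, Hu, Mémin and Peng [5], and the general converse comparison theorem of Shi, Fan and Jiang [19]. In inverse problems for PDEs, uniqueness is known from one designed input (Cheng and Yamamoto [9]) and, for finite-dimensional unknowns, from one random input (Alberti, Sanna and Santacesaria [1]). We know of no earlier estimator of a nonparametric generator in all its variables from one trajectory.

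Our terminal condition contains many fair coins, revealed one after another. Each coin slightly modifies a trading strategy that may be run later, and attaches a cash flow to the modification. Since $Y$ anticipates this strategy, it moves when the coin is revealed, unless the cash flow balances the value of the modification. The estimator is a generator that best predicts which coins leave $Y$ unmoved. It does not require the move to be linear in the modification, which may fail for a Lipschitz generator.

Several ingredients are borrowed. Valuations are elicited by lotteries in Becker, DeGroot and Marschak [4]. Rapid switching between strategies is the chattering principle of relaxed control [22]. The linearization of BSDEs is used as in Briand and Hu [6]. Bounding mutual information by a logarithmic Sobolev inequality follows Aras, Lee, Pananjady and Courtade [2].

Section 2 gives the model and some preliminaries. Section 3 presents the terminal condition, the estimator and its rate. Section 4 states the matching lower bound, and Section 5 contains the proofs.

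## 2 Model setup and preliminaries

### 2.1 The model and the observations

**Assumption 2.1.** $G\subset\mathbb R^d$, $d\ge1$, is a bounded connected open set with smooth boundary, and $x_0\in G$. The coefficients $b$ and $\sigma$ are known, smooth and bounded with all their derivatives. The $d\times d$ matrix $\sigma$ has a bounded inverse.

Let $\tau=\inf\{t:X_t\notin G\}$ and let $\mathbb L$ be the infinitesimal generator of $X$. Put
$$\nabla_\sigma=\sigma^*\nabla_x,\qquad \rho(x)=\operatorname{dist}(x,\partial G)\wedge1,\qquad D=2d+1 .$$

**Assumption 2.2.** For known constants $L>r\ge0$, the generator belongs to the class $\mathcal G$ of functions on $\bar G\times\mathbb R\times\mathbb R^d$ which are nonincreasing in $y$ and satisfy $f(x,y,0)=-ry$ and
$$|f(x,y,z)-f(x',y',z')|\le L\big((1+|z|)|x-x'|+|y-y'|+|z-z'|\big).$$

The constant $r$ is the riskless rate, and $r=0$ is the normalization of $g$-expectations.

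A *terminal condition* is a bounded $\mathcal F_\tau$-measurable variable $\xi$, chosen without knowledge of $f$. The observations are
$$X_{i/n},\qquad O_i=Y_{i/n}+\varepsilon\,\mathsf n_{n,i},\qquad 0\le i/n<\tau .$$
Here $\varepsilon=\varepsilon_n\in[0,1]$ is known. For each $n$, the $\mathsf n_{n,i}$ are independent standard normal variables, independent of $W$. For a compact set $K\subset G$ and $R\ge1$, denote
$$\|f\|_{K,R}=\sup_{x\in K,\ |y|\le R,\ |z|\le R}|f(x,y,z)|,\qquad a_n=\max\big\{n^{-1/D},\ (\varepsilon^2/n)^{1/(3D+2)}\big\}.$$

### 2.2 Linearization

Every increment of $f\in\mathcal G$ in $(y,z)$ has the form
$$f(x,y,z)-f(x,y',z')=\gamma(y-y')+\beta\cdot(z-z'),\qquad -L\le\gamma\le0,\quad|\beta|\le L. \tag{2.1}$$
For a progressive process $\beta$ bounded by $L$, let $P^\beta$ be the Girsanov measure that gives $W$ the drift $\beta$ up to time $\tau$. By ellipticity, $\tau$ has exponential tails under $P^\beta$, uniformly in $\beta$ and the starting point.

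Suppose that $(Y,Z)$ solves (1.1), and that $(Y',Z')$ solves it with terminal condition $\xi'$ and driver $f-\varphi_t$. If $Y$, $Y'$ and $\varphi$ are bounded, (2.1) gives, on $\{t\le\tau\}$,
$$Y_t-Y_t'=\mathbb E^\beta\Big[e^{\int_t^\tau\gamma}(\xi-\xi')+\int_t^\tau e^{\int_t^u\gamma}\varphi_u\,du\ \Big|\ \mathcal F_t\Big]. \tag{2.2}$$
In particular, the solutions with horizon $\tau\wedge T$ and terminal value $\xi1_{\{\tau\le T\}}$ converge as $T\to\infty$. Their limit is the unique solution of (1.1) with bounded $Y$, and $|Y|\le\|\xi\|_\infty$.

We also need the following bound, uniform in $\beta$ and the starting point:
$$\mathbb E^\beta\int_0^\tau\rho(X_t)^{\eta-2}\,dt\le C_\eta,\qquad 0<\eta<1. \tag{2.3}$$
To see it, take a smooth $\tilde\rho>0$ on $G$ that equals $\rho$ near $\partial G$. Then $\mathbb L\tilde\rho^{\eta}+L|\nabla_\sigma\tilde\rho^{\eta}|\le C-\rho^{\eta-2}/C$, and Itô's formula gives (2.3).

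## 3 Nonparametric estimation of the generator

Fix $R\ge1$. The construction has one level for each integer $J\ge J_0$. Level $J$ uses
$$h=4^{-J},\qquad \kappa=h^D\Lambda^{-8},\qquad 0<\vartheta<\kappa/2,$$
where $J\le\Lambda\le h^{-o(1)}$. We omit the index $J$ from these quantities. We also use a constant $M$ and positive integers $A_0,A_1$.

The values of $M,A_0,A_1,\Lambda$ are fixed in Lemma 5.1, and that of $\vartheta$ in Lemma 5.6. The integer $J_0$ is taken large enough for the lemmas of Section 5. All these choices depend only on $G,x_0,b,\sigma,L,r$ and $R$.

### 3.1 An auxiliary elliptic equation

Write $p=(x,s)$ for a point of $\mathcal C=G\times\mathbb R$, and put $\rho(p)=\rho(x)$. Let
$$\mathcal C_0=\bar G\times[-A_0,A_0],\qquad \phi(s)=M\tanh s,\qquad s_0=A_0+2 .$$
For $z\in\mathbb R^d$, define
$$\mathcal A_zv=\mathbb Lv+z\cdot\nabla_\sigma v_s+\tfrac12|z|^2v_{ss},\qquad \mathcal H[v](p,z)=\mathcal A_zv+f(x,v,\nabla_\sigma v+v_sz).$$
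Thus $\mathcal A_z$ is the infinitesimal generator of $(X,S)$ when $dS=z\cdot dW$. Let $\langle\cdot,\cdot\rangle$ denote integration in $z$. For probability measures $\nu(p)$ and a real function $\mu(p)$, consider
$$\langle\mathcal H[v],\nu\rangle+\mu v_s=0\ \text{ in }\mathcal C,\qquad v=\phi(s)\ \text{ on }\partial\mathcal C. \tag{3.1}$$

We next define a family $\mathcal M$ of signed measures $\lambda$, each with a size $m(\lambda)$. Let $\mathcal Z=h\mathbb Z^d\cap[-A_1,A_1]^d$. For $z\in\mathcal Z\setminus\{0\}$, let $j\ge0$ be minimal with $2^jz\in\mathbb Z^d$. Obtain $z'$ by rounding the coordinates of $z$ down to $2^{1-j}\mathbb Z$ if $j\ge1$, and set $z'=0$ if $j=0$. Then $\mathcal M$ consists of the measures $\delta_z-\delta_{z'}$, of size $2^{-j}$, and of
$$\lambda_*=h^2(\delta_{\mathbf e/h}+\delta_{-\mathbf e/h}-2\delta_0),$$
of size $1$. Here $\mathbf e$ is the first coordinate vector.

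Let $\nu^0$ be the probability measure obtained from
$$\tfrac14(\delta_{\mathbf e}+\delta_{-\mathbf e})+J^{-1}h^d\sum_{\lambda\in\mathcal M}|\lambda|$$
by placing the missing mass at $0$. Let $v^f$ solve (3.1) with $(\nu,\mu)=(\nu^0,0)$. On $\mathcal C_0$, define
$$H^f=\mathcal H[v^f]/v^f_s,\qquad B^f_\lambda(p)=\langle H^f(p,\cdot),\lambda\rangle .$$

### 3.2 The terminal condition

A *root* is a dyadic cube of side $\sqrt h$ in $\mathcal C_0$ on which $\rho\ge8\sqrt{(d+1)h}$. A *cell* is a dyadic subcube $Q$ of a root, with side $\ell\in[h,\sqrt h]$. We write $Q'$ for its dyadic parent, and $\rho_Q$ for the minimum of $\rho$ on its root. When $Q$ is a root, every quantity indexed by $Q'$ is set to zero.

Let $\psi_Q$ be the probability density on $Q$ obtained by rescaling a fixed smooth density supported in the unit cube. Put $B^f_{\lambda,Q}=\int B^f_\lambda\psi_Q$.

A *question* is a quadruple $(\lambda,Q,c,c')$, with $\lambda\in\mathcal M$ and $Q$ a cell of side $\ell$, such that
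$$c'\in(h/\ell)\mathbb Z,\qquad c-c'\in h\mathbb Z,\qquad |c|\vee|c'|\le\Lambda m(\lambda).$$
We also require $c'=0$ if $Q$ is a root, and $|c-c'|\le\Lambda\ell$ otherwise.

For each pair $(\lambda,Q)$, one question is called *balanced for $f$*. Its $c'$ is $B^f_{\lambda,Q'}$ rounded towards zero in $(h/\ell)\mathbb Z$. Its $c-c'$ is $B^f_{\lambda,Q}-B^f_{\lambda,Q'}$ rounded towards zero in $h\mathbb Z$.

List every question $J^2$ times, as $(\lambda_k,Q_k,c_k,c_k')$, $1\le k\le N$. For $\omega\in\{-1,1\}^N$, set
$$\nu^\omega=\nu^0+\kappa\sum_k\omega_k(\psi_{Q_k}-\psi_{Q_k'})\lambda_k,\qquad \mu^\omega=-\kappa\sum_k\omega_k(c_k\psi_{Q_k}-c_k'\psi_{Q_k'}).$$
The coins of level $J$ are
$$\omega_k=\operatorname{sign}(W^1_{t_k}-W^1_{t_k-\vartheta}),\qquad t_k=\frac1{J+1}+4k\kappa .$$
By Lemma 5.2, $t_N-t_0=o(J^{-2})$, so they are all revealed before time $1/J$.

Let $E_J$ be the event that $W^1_{1/J}-W^1_{1/J-\vartheta}$ exceeds its $(1-J^{-2})$-quantile. Almost surely only finitely many $E_J$ occur. If any occur, we select the largest such $J$, which is the first in time.

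Let $S_t=s_0$ until a level is selected. If level $J$ is selected, divide the time after $1/J$ into periods of length $\vartheta$. In a period that starts with $(X,S)=p$, let
$$dS_t=\mu^\omega(p)\,dt+\zeta_t\cdot dW_t .$$
Here $\zeta$ runs through the atoms $z$ of $\nu^\omega(p)$ in a fixed order, and stays at $z$ for a time $\vartheta\,\nu^\omega(p)(\{z\})$. The terminal condition is
$$\xi=\phi(S_\tau). \tag{3.2}$$
It is bounded and does not depend on $f$, $n$ or $\varepsilon$.

### 3.3 The estimator

Let $J$ be the largest level with $h^{3D+2}\ge\varepsilon^2/n$ and $n\kappa\ge J$. For $1\le k\le N$, let $x_k$ be the last observation of $X$ at or before $t_k$.

On each of the two windows $t_k\pm[\kappa/2,\kappa]$, regress $O_i$ by least squares on the monomials $1,\ t,\ x^j,\ x^jx^l$ $(j\le l)$, evaluated at
$$(t,x)=\Big(\frac{i/n-t_k}{\kappa},\ \frac{X_{i/n}-x_k}{\sqrt\kappa}\Big).$$
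Let $\hat V_k$ be the right intercept minus the left intercept. Call $k$ *usable* if all these points satisfy $|x|\le1$ and both averaged Gram matrices have eigenvalues at least $1/J$. For a question $\mathsf q$, let $\hat V(\mathsf q)$ be the value of $\hat V_k$ at its first usable copy. Define
$$\hat f_n\in\operatorname*{arg\,min}_{f'\in\mathcal G}\ \max\big\{\rho_Q|\hat V(\mathsf q)|:\ \mathsf q=(\lambda,Q,c,c')\text{ is balanced for }f'\big\}. \tag{3.3}$$

The criterion depends on $f'$ only through a subset of a finite list. We fix one representative for each subset that occurs, so the minimum is attained and $\hat f_n$ is measurable. If no level qualifies, if the data end before the last window, or if some question has no usable copy, we put $\hat f_n=-ry$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\xi$ be given by (3.2). For every compact $K\subset G$ and every $\eta>0$ there is an almost surely finite random integer $n_0$, not depending on $f$, with the following property. For every $f\in\mathcal G$, almost surely,*
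$$\|\hat f_n-f\|_{K,R}\le n^\eta a_n\qquad\text{for all }n\ge n_0 .$$
*In particular, $\sup_{f\in\mathcal G}P(\|\hat f_n-f\|_{K,R}>n^\eta a_n)\to0$.*

**Remark 3.2.** The estimator uses only the observations made before time $1/J\asymp1/\log n$. Hence an arbitrarily short initial piece of the trajectory determines $f$ on $G\times[-R,R]\times\{|z|\le R\}$. No recurrence is involved.

**Remark 3.3.** The main restrictions reflect actual obstructions.

(i) The terminal condition must depend on the path. If $Y=u(X)$, changing $f$ away from the graph of $(u,\nabla_\sigma u)$ does not change the solution.

(ii) Some normalization such as $f(x,y,0)=-ry$ is needed. For $\chi\in C_c^\infty(G)$, the process $Y+\chi(X)$ solves the BSDE with the same $\xi$ and the generator $f(x,y-\chi,z-\nabla_\sigma\chi)-\mathbb L\chi$. The two trajectories coincide whenever $X$ avoids the support of $\chi$.

(iii) Suppose that the true drift is $b+\sigma\beta_0$ with $\beta_0(x)$ unknown, and that $W$ is computed from $X$ using $b$. By Girsanov's theorem, the almost sure conclusion holds for $f+\beta_0\cdot z$, provided this function lies in $\mathcal G$. Models with the same sum have equivalent laws on $[0,\tau]$, so the two terms cannot be separated consistently.

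## 4 Minimax lower bound

The next theorem shows that both the terminal condition and the estimator of Section 3 have the optimal exponent.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $K$ has nonempty interior and that $\varepsilon_n\ge n^{-A}$ for some $A<\infty$. Then, for every $\eta>0$,*
$$\lim_{n\to\infty}\ \inf_{\xi}\ \inf_{\hat f}\ \sup_{f\in\mathcal G}P\big(\|\hat f-f\|_{K,R}\ge n^{-\eta}a_n\big)=1 .$$
*The terminal condition may depend on $n$, and the estimator may also use the entire path of $W$.*

**Remark 4.2.** For a fixed positive noise level, the minimax rate is $n^{-1/(6d+5)+o(1)}$, which is $n^{-1/11+o(1)}$ when $d=1$. For $\varepsilon\le n^{-1-1/D}$, the estimator attains $n^{-1/D+o(1)}$. This is the accuracy of $n$ exact evaluations of a Lipschitz function on a regular grid in $\mathbb R^D$. We do not determine the factor $n^{o(1)}$, and we claim no lower bound for $\varepsilon=0$.

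## 5 Proofs

We begin with the lemmas for Theorem 3.1. Throughout, $J$ is large. Unless stated otherwise, constants do not depend on $J,f,\omega$ or $k$. We write $U\preceq V$ if $U\le C_\eta h^{-\eta}V$ for every $\eta>0$.

We use the $L^q$ and Schauder estimates, the Harnack inequality, the local maximum principle and the Hopf barrier as in [11], and the Green functions of [20]. We also use the following interpolation on a smooth domain of fixed size:
$$\|w\|_{C^{2,1/2}}\le C\ \text{ and }\ \|w\|_{W^{2,q}}\preceq h\text{ for all }q<\infty\quad\Longrightarrow\quad\|w\|_{C^2}\preceq h. \tag{5.1}$$

Call $(\nu,\mu)$ *regular* if $\nu\ge\frac14(\delta_{\mathbf e}+\delta_{-\mathbf e})$, $\langle|z|^2,\nu\rangle\le1$, $|\mu|\le1$, and the functions $\langle z,\nu\rangle$, $\langle|z|^2,\nu\rangle$, $\mu$ are $1$-Lipschitz in $p$. The variance of $\nu$ is then at least $1/2$, so (3.1) is uniformly elliptic. Let $\mathcal N[v]$ denote its left side. By (2.1),
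$$\mathcal N[v]-\mathcal N[v']=\mathcal B(v-v'),\qquad \mathcal B=\tfrac12\operatorname{div}(\mathbf a\nabla)+\mathbf b\cdot\nabla+\gamma . \tag{5.2}$$
Here $\mathbf a$ is Lipschitz and uniformly elliptic, $\mathbf b$ is bounded and measurable, and $-L\le\gamma\le0$. The bounds depend only on $b,\sigma,L$.

The corresponding diffusion leaves $\mathcal C$ in bounded mean time. Bounded solutions are therefore given by the Feynman–Kac formula, and
$$\|w\|_\infty\le\sup_{\partial\mathcal C}|w|+C\|\mathcal Bw\|_\infty . \tag{5.3}$$

**Lemma 5.1.** *One can choose $M,A_0,A_1$ and $J\le\Lambda\preceq1$ so that the following hold for all $f\in\mathcal G$.*

*(i) The bounded solution $v^f$ exists and is unique, and $\|v^f\|_{C^{2,\alpha}(\bar{\mathcal C})}\le C_\alpha$ for every $\alpha<1$.*

*(ii) We have $\pm v^f(x,\pm A_0)\ge R+1$ on $\bar G$. On $\mathcal C_0$, $v^f_s\ge1/C$ and $R+|\nabla_\sigma v^f|\le A_1v^f_s$.*

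*(iii) On $\mathcal C_0$,*
$$|B^f_\lambda|\le Cm(\lambda),\qquad |B^f_\lambda(p)-B^f_\lambda(p')|\preceq|p-p'|+h,\qquad B^f_{\lambda_*}=v^f_{ss}/v^f_s+O(h).$$
*Moreover, the balanced quadruples are questions.*

**Proof.** We have
$$\#\mathcal M\le Ch^{-d},\qquad \sum_\lambda m(\lambda)\le CJh^{1-d},\qquad \langle1+|z|^2,|\lambda|\rangle\le C. \tag{5.4}$$
So, for any fixed $A_1$, the second moment of $\nu^0$ is $\frac12+O(1/J)$, and $(\nu^0,0)$ is regular for large $J$. The bounds on $v^f$ obtained below thus do not depend on $A_1$.

Solve (3.1) on bounded smooth domains exhausting $\mathcal C$, using the Leray–Schauder theorem. Since $\mathcal N[0]=0$, the solutions are bounded by $M$. The local $W^{2,q}$ estimates up to the boundary give $C^{1,\alpha}$ bounds. The term containing $f$ is then bounded in $C^\alpha$, and the Schauder estimates apply. A subsequence converges to $v^f$, and (5.3) gives uniqueness. This proves (i).

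Writing $f(x,y,z)=-ry+\beta\cdot z$, we obtain $v^f(x,s)=\mathbb E[e^{-r\tau}\phi(S_\tau)]$ for a diffusion with $\mathbb E\tau+\mathbb E|S_\tau-s|\le C$. This constant does not depend on $M$. By Jensen's inequality, $\mathbb Ee^{-r\tau}\ge c_0>0$. Take $M=(R+2)/c_0$, and then $A_0$ large. This gives the first claim of (ii).

The equation is invariant under translations in $s$. By (5.2), the difference quotients of $v^f$ in $s$ with step in $(0,1]$ are at least
$$\mathbb E\Big[e^{-L\tau}\min_{[S_\tau,S_\tau+1]}\phi'\Big]$$
for a diffusion with the same bounds. Hence $v^f_s\ge1/C$ on $\mathcal C_0$, and we can choose $A_1$.

For $\lambda\ne\lambda_*$, the bounds in (iii) follow from (i), (ii) and Assumption 2.2. For $\lambda_*$ they follow from
$$|\langle\mathcal H[v],\lambda_*\rangle-v_{ss}|\le2Lh|v_s|. \tag{5.5}$$
Finally, choose $J\le\Lambda\preceq1$ such that $|B^f_{\lambda,Q}-B^f_{\lambda,Q'}|\le\Lambda\ell$ for all $f$, all $\lambda$ and all cells other than roots. Rounding towards zero gives $|c|\vee|c'|\le3Cm(\lambda)\le\Lambda m(\lambda)$, so the balanced quadruples are questions. ∎

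**Lemma 5.2.** *We have $N\le C\Lambda^5h^{-D}$. For every $\omega$, the pair $(\nu^\omega,\mu^\omega)$ is regular. The corresponding solution $v^\omega$ of (3.1) satisfies*
$$\|v^\omega\|_{C^{2,\alpha}(\bar{\mathcal C})}\le C_\alpha,\qquad \|v^\omega-v^f\|_{C^2(\bar{\mathcal C})}\preceq h .$$

**Proof.** A pair $(\lambda,Q)$ occurs in at most $9\Lambda^2(\ell/h)^2$ questions. For a root this uses $(\ell/h)^2=1/h$. Summing over the $J+1$ side lengths,
$$J^2\sum_\ell\Lambda^2(\ell/h)^2\ell^{-d-1}\le C\Lambda^5h^{-d-1}. \tag{5.6}$$
There are at most $C\ell^{-d-1}$ cells of side $\ell$, so (5.4) gives the bound on $N$.

Write $\nu^\omega=\nu^0+\sum_\lambda\pi_\lambda(p)\lambda$. Since $\psi_Q+h|\nabla\psi_Q|\le C\ell^{-d-1}1_Q$, (5.6) also gives
$$|\pi_\lambda|+h|\nabla\pi_\lambda|\le C\Lambda^{-3}h^d\le J^{-1}h^d .$$
Thus $\nu^\omega$ is a probability measure that dominates $\frac14(\delta_{\mathbf e}+\delta_{-\mathbf e})$. Using (5.4) and $|c|\vee|c'|\le\Lambda m(\lambda)$, we get
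$$\sum_\lambda m(\lambda)\big(|\pi_\lambda|+h|\nabla\pi_\lambda|\big)+|\mu^\omega|+h|\nabla\mu^\omega|\le Ch/J. \tag{5.7}$$

The integrals against $\lambda$ of $|z|^2$ and of any $1$-Lipschitz function are $O(m(\lambda))$. So (5.7) proves regularity. It also shows that the term containing $f$ is Lipschitz in $p$, with constant $C(1+|\nabla v|)$. The proof of Lemma 5.1(i) therefore applies to $v^\omega$.

Finally, (5.7) gives $|\mathcal N^\omega[v^f]|\le Ch$. By (5.2) and (5.3), $v^\omega-v^f$ is $O(h)$ uniformly, and hence also locally in $W^{2,q}$ up to the boundary. Now apply (5.1). ∎

Fix concentric closed balls $U_0\Subset U_1\subset G$ centred at $x_0$.

**Lemma 5.3.** *Let $g$ be the Green density in $\mathcal C$ of an operator (5.2), for the starting point $(x,s_0)$. For $p\in\mathcal C_0\cap\mathcal C$, $\alpha<1$ and $\eta>0$:*

*(i) $g(p)\le C$;*

*(ii) $|g(p')-g(p)|\le C_\alpha\big(|p'-p|/\rho(p)\big)^\alpha g(p)$ if $|p'-p|\le\rho(p)/4$;*

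*(iii) $g(p)\ge\rho(p)^{1+\eta}/C_\eta$ if $x\in U_1$.*

**Proof.** The pole is at distance at least $2$ from $\mathcal C_0$. Away from it, $g$ is a nonnegative weak solution of
$$\tfrac12\operatorname{div}(\mathbf a\nabla g)=\operatorname{div}(\mathbf bg)-\gamma g$$
with zero boundary values. Also, $\int g\le C$. The local maximum principle gives (i).

Rescale the ball of radius $\rho(p)$ about $p$ to unit size. By the Harnack inequality, $g$ is comparable to $g(p)$ on the ball of half the radius. The interior $W^{1,q}$ estimate, for large $q$, and Morrey's inequality then give (ii).

For (iii), let $(\Pi_t)$ be the diffusion generated by $\frac12\operatorname{div}(\mathbf a\nabla)$. For a constant $\Theta>0$, let $g_\Theta$ be its Green density with killing rate $\Theta$. By symmetry, $g_\Theta$ solves $\frac12\operatorname{div}(\mathbf a\nabla g_\Theta)=\Theta g_\Theta$ away from the pole. Since $\mathbf a$ is Lipschitz, this is also a nondivergence equation with bounded coefficients. The lower bound near the pole, a Harnack chain and the Hopf barrier give $g_\Theta\ge\rho/C_\Theta$ for $|s|\le A_0+1$.

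Let $\mathbb B$ be the ball of radius $\rho(p)/2$ about $p$. Let $\mathcal E_t$ be the Girsanov and Feynman–Kac weight that adds $\mathbf b$ and $\gamma$. For conjugate exponents $q,q'$, Hölder's inequality gives
$$\frac{\rho(p)^{d+2}}{C_\Theta}\le\mathbb E\int_0^\tau e^{-\Theta t}1_{\mathbb B}(\Pi_t)\,dt\le\Big(\int_{\mathbb B}g\Big)^{1/q}\Big(\mathbb E\int_0^\tau e^{-q'\Theta t}\mathcal E_t^{-q'/q}dt\Big)^{1/q'} .$$
The last factor is bounded when $\Theta=\Theta(q)$ is large. By the Harnack inequality, $g(p)\ge\rho(p)^{(d+2)q-d-1}/C_q$. Take $q$ close to $1$. ∎

For the $k$-th question $(\lambda,Q,c,c')$, put
$$\rho_k=\rho_Q,\qquad I_k=(B^f_{\lambda,Q}-c)-(B^f_{\lambda,Q'}-c'),\qquad e_k=\frac{h+\ell\,|B^f_{\lambda,Q'}-c'|}{\rho_k}.$$

**Lemma 5.4.** *Let $\omega^\pm$ differ only in that $\omega^\pm_k=\pm1$, and let $w=v^{\omega^+}-v^{\omega^-}$. For every $x\in G$,*
$$w(x,s_0)=2\kappa\,\bar g\,(I_k+\mathrm{err}),\qquad |\mathrm{err}|\preceq e_k,\qquad 0<\bar g\le C .$$
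*If $x\in U_1$, then also $\rho_k\preceq\bar g$.*

**Proof.** Apply (5.2) to $\mathcal N^{\omega^+}$ at $v^{\omega^+}$ and $v^{\omega^-}$. This gives $w(x,s_0)=2\kappa\int gF$, where
$$F=(\psi_Q-\psi_{Q'})\langle\mathcal H[v^{\omega^-}],\lambda\rangle-(c\psi_Q-c'\psi_{Q'})\,v_s^{\omega^-}.$$
By Lemma 5.2 and (5.5), replacing $v^{\omega^-}$ by $v^f$ changes $F$ by an amount $\preceq h(\psi_Q+\psi_{Q'})$. After the replacement, $F$ equals $v^f_s(I_k\psi_Q+F_0)$, where, omitting $f$ and $\lambda$,
$$F_0=(B-B_Q)\psi_Q-(B-B_{Q'})\psi_{Q'}+(B_{Q'}-c')(\psi_Q-\psi_{Q'}).$$
For a root, only the first term is present. In all cases, $\int F_0=0$ and $\int|F_0|\preceq\ell+|B_{Q'}-c'|$.

Let $\bar g=\int gv^f_s\psi_Q$. By Lemma 5.3(ii), $gv^f_s$ is comparable to $\bar g$ on $Q'$ (on $Q$ for a root), and its oscillation there is $\preceq\bar g\,\ell/\rho_k$. Therefore
$$|\mathrm{err}|\preceq h+\frac{\ell}{\rho_k}\big(\ell+|B_{Q'}-c'|\big)\le2e_k,$$
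because $\ell^2\le h$. The bounds on $\bar g$ follow from Lemma 5.3(i), (iii) and $\rho_k\ge\sqrt h$. ∎

We now describe $Y$ while the coins are revealed. Let $u^\circ(x)$ be the value at time $1/J$ of the BSDE with $X_{1/J}=x$ whose terminal condition is built from the levels below $J$ only. It is deterministic, since those levels use only later increments of $W$.

Put $t_{N+1}=1/J$. For $0\le k\le N$, let $u_k(t,x;\omega_1,\dots,\omega_k)$ solve, on $[t_k,t_{k+1}]\times G$,
$$\partial_tu+\mathbb Lu+f(x,u,\nabla_\sigma u)=0,\qquad u=\phi(s_0)\ \text{ on }\partial G, \tag{5.8}$$
with terminal values
$$u_N(1/J,\cdot)=J^{-2}v^\omega(\cdot,s_0)+(1-J^{-2})u^\circ,\qquad u_{k-1}(t_k,\cdot)=\frac12\sum_{\omega_k=\pm1}u_k(t_k,\cdot).$$
The move caused by the $k$-th coin is $V_k=u_k(t_k,\cdot)-u_{k-1}(t_k,\cdot)$.

**Lemma 5.5.** *(i) We have $|\nabla u_k(t,\cdot)|\le C(1/J-t)^{-1/2}$. On $U_1$, for $t\le t_N+\kappa$, the parabolic $C^{2+\alpha}$ norm of each $u_k$ is at most $C_\alpha J^{C}$, for every $\alpha<1$.*

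*(ii) For $x\in U_0$ and all $\omega$,*
$$|V_k(x)|\preceq h^D(|I_k|+e_k),\qquad |I_k|\preceq e_k+\frac{|V_k(x)|}{h^D\rho_k}.$$

**Proof.** (i) Extend $u_k$ to $[t_k,1/J]$ by averaging the later $u_j$ over the later coins. The extension $\tilde u$ has no jumps in time and is bounded by $M$. It solves $\partial_t\tilde u+\mathbb L\tilde u=-\tilde F$, where $\tilde F$ is an average of the functions $f(x,u_j,\nabla_\sigma u_j)$.

Let $\Gamma(t)$ be the supremum of $|\nabla u_j(t,x)|$ over $x$ and $\omega$, for $t\in[t_j,t_{j+1})$. The Dirichlet semigroup of $\mathbb L$ satisfies $\|\nabla P_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$ for $t\le1$. Duhamel's formula gives
$$\Gamma(t)\le C(1/J-t)^{-1/2}+C\int_t^{1/J}(t'-t)^{-1/2}(1+\Gamma(t'))\,dt'.$$
The singular Gronwall inequality proves the gradient bound.

On the first three quarters of $[t_0,1/J]$ we thus have $|\tilde F|\le CJ$. Apply the interior $L^q$ estimates to all the extensions. On the first half of this interval, and locally in $G$, they bound the parabolic $\alpha$-Hölder norms of each $u_j$ and $\nabla u_j$ by a power of $J$. Hence $\tilde F$ is $\alpha$-Hölder in $x$, uniformly in $t$.

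We now use Knerr's form of the interior Schauder estimate [14]. It states that, if the right side is bounded and $\alpha$-Hölder in $x$ alone, then $\nabla_x^2\tilde u$ is locally bounded and $\alpha$-Hölder in the parabolic metric, with the usual scaled bound. Between two coins, (5.8) gives the same bound for $\partial_tu_k$. This proves (i), since $t_N+\kappa-t_0=o(J^{-2})$.

(ii) For $j\ge k$, put $d_j=u_j(\cdot;\omega^+)-u_j(\cdot;\omega^-)$. Then
$$|V_k|=\tfrac12|d_k(t_k,\cdot)|,\qquad d_N(1/J,\cdot)=J^{-2}w(\cdot,s_0).$$
Each $d_j$ vanishes on $\partial G$ and solves a linear equation with coefficients as in (2.1). Both this equation and averaging contract the supremum norm. The first bound follows from Lemma 5.4.

Choose $\Lambda'\preceq1$ with $|\mathrm{err}|\le\Lambda'e_k$ in Lemma 5.4. For the second bound we may assume $|I_k|>2\Lambda'e_k$, and by symmetry $I_k>0$. Then, for all values of the other coins,
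$$w(\cdot,s_0)\ge w_01_{U_1},\qquad\text{where }\kappa\rho_kI_k\preceq w_0 .$$
Take a smooth $\chi_0$ with $1_{U_0}\le\chi_0\le1_{U_1}$. For a large fixed $C$, the function $\chi=\chi_0(x)-C(1/J-t)$ is a subsolution of all the linear equations above, and is nonpositive on $\partial G$. Backward induction gives $d_j\ge J^{-2}w_0\chi$. For large $J$ we have $\chi\ge1/2$ on $U_0$, which proves the second bound. ∎

**Lemma 5.6.** *Let $\Omega_J$ be the event that no $E_{J'}$ with $J'>J$ occurs. One can choose $\vartheta$, independently of $f$, so that almost surely on $\Omega_J$,*
$$|Y_t-u_k(t,X_t)|\le h^{D+1}\qquad\text{for }t\in[t_k,t_{k+1}-\vartheta],\ t<\tau,\ 0\le k\le N .$$

**Proof.** Fix $J$ and let $\vartheta\to0$. In this proof, constants may depend on $J$ but not on $f$. Note that $\Omega_J\in\mathcal F_{t_0}$.

Suppose first that level $J$ is selected and $\tau>1/J$. By Itô's formula, $Y'=v^\omega(X,S)$ solves the BSDE after time $1/J$, with terminal condition $\xi$ and driver $f-\varphi$, where
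$$\varphi_t=\mathcal H[v^\omega](X_t,S_t,\zeta_t)+\mu^\omega(p)\,v^\omega_s(X_t,S_t).$$
Here $p$ is the state at the start of the current period. If $(X_t,S_t)$ is replaced by $p$, the integral of $\varphi$ over the period vanishes, by (3.1).

Use the $C^{2,1/2}$ bound on $v^\omega$, and the fact that $e^{\int\gamma}$ changes by $O(\vartheta)$ in a period. Each complete period then contributes $O(\vartheta^{5/4})$ to (2.2), in conditional absolute mean. The period containing $\tau$ contributes $O(\vartheta)$. Since $\mathbb E^\beta\tau\le C$,
$$Y_{1/J}=v^\omega(X_{1/J},s_0)+O(\vartheta^{1/4}).$$

On $\Omega_J\setminus E_J$, the Markov property gives $Y_{1/J}=u^\circ(X_{1/J})$ if $\tau>1/J$. No coin is tossed during a fixed positive time after $1/J$. So $u^\circ$ is the initial value of a bounded solution of (5.8) on a fixed interval. By Duhamel's formula it is Lipschitz on $\bar G$, uniformly in $f$ and in the values of $\vartheta$ at lower levels.

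Thus all the functions $u_k(t_k,\cdot)$, $v^\omega(\cdot,s_0)$ and $u^\circ$ are uniformly Lipschitz. They equal $\phi(s_0)$ on $\partial G$, which is the payoff on an exit before selection.

We proceed backwards in time. On an interval of length $\vartheta$, the conditional laws under $P^\beta$ and $P$ differ by $O(\sqrt\vartheta)$ in total variation. Also, $X$ moves by $O(\sqrt\vartheta)$ in mean, and the solutions of (5.8) with the above terminal values change by $O(\sqrt\vartheta)$. Apply (2.2) on such an interval, with $Y'=0$. It shows that crossing a coin, or the lottery $E_J$, replaces the two continuation values by their average under $P$, with an added error $O(\sqrt\vartheta)$.

Between these intervals, $u_k(t,X_t)$ solves the BSDE, so the error does not increase. There are $N+1$ such steps, and the total error tends to zero with $\vartheta$. ∎

**Proof of Theorem 3.1.** The choice of $J$ gives $a_n\le h\preceq a_n$ and $J\asymp\log n$. It suffices to prove that $\|\hat f_n-f\|_{K,R}\preceq h$ for all $n$ beyond a random index not depending on $f$. We write $\hat f=\hat f_n$.

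*Step 1: estimation of the moves.* Almost surely, for large $J$, the event $\Omega_J$ occurs and $X$ stays in $U_0$ on $[0,1/J]$.

Let $\Upsilon(t)=(t^3,t^9,\dots,t^{3^d})/(2d)$. Along $(t,\Upsilon(t))$, the regressors are multiples of distinct powers of $t$. Their Gram matrices on $\pm[1/2,1]$ are therefore positive definite. Since $n\kappa\ge J$, there is $c_1>0$ such that, for large $J$, the index $k$ is usable whenever
$$\sup_{|t|\le1}\Big|\frac{X_{t_k+\kappa t}-X_{t_k-\kappa}}{\sqrt\kappa}-\Upsilon(t)+\Upsilon(-1)\Big|\le c_1 .$$

By the support theorem for uniformly elliptic diffusions with bounded coefficients [3, Section I.8], this event has conditional probability at least $c_2>0$ given $\mathcal F_{t_k-\kappa}$. The time intervals are disjoint. So the probability that the event fails for all copies of some question is at most $N(1-c_2)^{J^2}$, which is summable in $J$.

For a usable $k$, apply Lemma 5.6 and Taylor's formula at $(t_k,x_k)$, with $\alpha=2/3$ in Lemma 5.5(i). Since $D\ge3$, the bias of each intercept is at most
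$$CJ^C(h^{D+1}+\kappa^{4/3})\preceq h^{D+1}.$$
Given $W$, its stochastic error is Gaussian, with standard deviation at most $\varepsilon\sqrt{3J/(n\kappa)}\preceq h^{D+1}$. The probability that some error exceeds $J$ standard deviations is at most $4Ne^{-J^2/2}$, which is summable in $n$.

None of these events depends on $f$. By the Borel–Cantelli lemma, for large $n$ every question has a usable copy, and
$$|\hat V_k-V_k(x_k)|\preceq h^{D+1}\qquad\text{for all usable }k. \tag{5.9}$$
The rest of the proof is deterministic.

*Step 2: recovery of $B_\lambda^f$.* A question balanced for $f$ has $|I_k|\le h$ and $e_k\le2h/\rho_k$. By Lemma 5.5(ii) and (5.9), the criterion (3.3) is $\preceq h^{D+1}$ at $f$, and hence also at $\hat f$. The second bound of Lemma 5.5(ii) now gives
$$|I_k|\preceq e_k+h/\rho_k^2\qquad\text{for every question balanced for }\hat f. \tag{5.10}$$

Fix $\lambda$, and put $\Delta=B^f_\lambda-B^{\hat f}_\lambda$ and $\Delta_Q=\int\Delta\,\psi_Q$. For the questions in (5.10),
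$$|I_k-(\Delta_Q-\Delta_{Q'})|\le h,\qquad e_k\le(2h+\ell|\Delta_{Q'}|)/\rho_Q .$$
For a root, this gives $|\Delta_Q|\preceq h/\rho_Q^2$. By Lemma 5.1(iii), every other cell then satisfies $|\Delta_{Q'}|\preceq h/\rho_Q^2+\sqrt h$. Since $\ell\le\sqrt h\le\rho_Q\le1$, we get $e_k\preceq h/\rho_Q^2$, and so
$$|\Delta_Q-\Delta_{Q'}|\preceq h/\rho_Q^2 .$$

Sum this over the $J$ generations down to side $h$. We obtain $|\Delta|\preceq h/\rho^2$ on all roots. On the rest of $\mathcal C_0$ we have $\rho\le C\sqrt h$, so the same bound holds because $\Delta$ is bounded.

*Step 3: recovery of $H^f$.* For $z\in\mathcal Z$, the measure $\delta_z-\delta_0$ is a sum of at most $2J+1$ elements of $\mathcal M$. Moreover,
$$\nu^0-\delta_0=\sum_{z\in\mathcal Z}\nu^0(\{z\})(\delta_z-\delta_0)+J^{-1}h^d\lambda_*,\qquad \langle H^f-H^{\hat f},\nu^0\rangle=0 .$$
Thus Step 2 bounds $H^f-H^{\hat f}$ first at $z=0$, and then on $\mathcal Z$. Both functions are bounded and Lipschitz in $z$ on $[-A_1,A_1]^d$. Using also Step 2 for $\lambda_*$, we obtain on $\mathcal C_0\times[-A_1,A_1]^d$
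$$|H^f-H^{\hat f}|+\Big|\frac{v^f_{ss}}{v^f_s}-\frac{v^{\hat f}_{ss}}{v^{\hat f}_s}\Big|\preceq\varpi(x):=\min\{1,h/\rho(x)^2\}. \tag{5.11}$$

*Step 4: recovery of $f$.* By Lemma 5.1, the relation $v^f(x,s)=\Phi(x,v^{\hat f}(x,s))$ defines $\Phi$ on $\bar G\times[-R-1,R+1]$. It is bounded in $C^{2,1/2}$, and $\Psi=\Phi-y$ vanishes for $x\in\partial G$.

Put $y=v^{\hat f}(p)$ and $\bar z=\nabla_\sigma v^{\hat f}+v^{\hat f}_sz$. The chain rule gives
$$\mathcal A_zv^f=\mathcal A_{\bar z}\Phi+\Phi_y\mathcal A_zv^{\hat f},\qquad v^f_s=\Phi_yv^{\hat f}_s,$$
where $\mathcal A_{\bar z}$ acts in the variables $(x,y)$. Hence
$$v^f_s\,(H^f-H^{\hat f})(p,z)=\mathcal A_{\bar z}\Psi+f(x,\Phi,\nabla_\sigma\Psi+\Phi_y\bar z)-\Phi_y\hat f(x,y,\bar z). \tag{5.12}$$
By Lemma 5.1(ii), all values $|y|\le R+1$ and $|\bar z|\le R$ are attained in the range of (5.11).

The second difference in (5.11) equals $\Psi_{yy}v^{\hat f}_s/\Phi_y$. Thus
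$$|\Psi_{yy}|\preceq\varpi,\qquad |y\Psi_y-\Psi+\Psi(x,0)|\preceq\varpi .$$
Take $\bar z=0$ in (5.12), and use $f(x,y,0)=\hat f(x,y,0)=-ry$. The right side becomes $\mathbb L\Psi+\beta\cdot\nabla_\sigma\Psi+r(y\Psi_y-\Psi)$, for some $|\beta(x,y)|\le L$. Therefore
$$|\mathbb L\Psi+\beta\cdot\nabla_\sigma\Psi-r\Psi(x,0)|\preceq\varpi. \tag{5.13}$$

Since $\varpi\le h^{1-\eta/2}\rho^{\eta-2}$, (2.3) gives $\mathbb E^\beta\int_0^\tau\varpi(X_t)\,dt\preceq h$. Apply the Feynman–Kac formula to (5.13), first for $y=0$ and then for each $y$. It follows that $\|\Psi\|_\infty\preceq h$.

On compact subsets of $G$ we have $\varpi\le Ch$. There,
$$|\mathbb L\Psi+\Psi_{yy}+\beta\cdot\nabla_\sigma\Psi|\preceq h .$$
This operator is uniformly elliptic in $(x,y)$. The interior $W^{2,q}$ estimates and (5.1) give $\|\Psi\|_{C^2(K\times[-R,R])}\preceq h$. Substituting in (5.12), and using the Lipschitz property of $f$, we conclude that $\|\hat f-f\|_{K,R}\preceq h$. ∎

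**Proof of Theorem 4.1.** We may assume $\eta<1/2$. In this proof, $h=a_n^{1+2\eta}$, and constants do not depend on $n$ or $\xi$.

*Step 1: the alternatives.* Choose $N\asymp h^{-D}$ disjoint balls $\mathbb B_k$, with radius $h$ and centres $o_k$, in $K\times[-R,R]\times\{\frac12\le|z|\le1\}$. Let $[y]$ be the truncation of $y$ to $[-R,R]$. For $\theta\in\{-1,1\}^N$, define
$$f_\theta=-ry-2\iota(|z|\wedge1)[y]+\iota\sum_k\theta_k\big(h-|(x,y,z)-o_k|\big)^+ .$$
For a small constant $\iota>0$, these functions belong to $\mathcal G$. Distinct ones are at distance $2\iota h$.

Their Lipschitz constant in $z$ is $O(\iota)$. Since $\tau$ has exponential tails, we can choose $\iota=\iota(\eta)$ so that the densities $dP^\beta/dP$ arising in (2.2) have bounded moments of orders $2/\eta$ and $-1$.

Let $\theta$ be uniform and independent of $W$ and the noise. For large $n$ we have $n^{-\eta}a_n\le\iota h$, so an estimator with error below $n^{-\eta}a_n$ identifies $\theta$. By Fano's inequality, it suffices to show that the conditional mutual information satisfies
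$$\mathrm I(\theta;O\mid W)=o(N),\qquad\text{uniformly in }\xi .$$

Divide the observations into consecutive blocks of length $m=\lceil nN^{\eta-1}\rceil$, the last one possibly shorter. Let $O'$ be the vector of block means, and $O''$ the vector of deviations from those means. They are independent given $(\theta,W)$. Hence
$$\mathrm I(\theta;O\mid W)\le\mathrm I(\theta;O'\mid W)+\mathrm I(\theta;O''\mid W).$$

*Step 2: the block means.* By (2.2), $Y^\theta_t$ varies with $\theta$ by at most a constant. The capacity bound for a Gaussian channel allows at most $\frac12\log(1+Cm/\varepsilon^2)\le C\log n$ per block. The expected number of blocks is at most $CN^{1-\eta}$. Thus $\mathrm I(\theta;O'\mid W)=o(N)$.

If $m=1$, then $O''=0$ and the proof is finished. Assume from now on that $m>1$. Since $(1+2\eta)(1-\eta)>1$, this forces $a_n^{3D+2}=\varepsilon^2/n$ for large $n$.

*Step 3: the deviations.* Let $\theta^k$ be $\theta$ with its $k$-th sign reversed. Gross's inequality [12] states that
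$$\operatorname{Ent}_\theta(F^2)\le\frac12\sum_k\mathbb E_\theta\big(F(\theta)-F(\theta^k)\big)^2 .$$
Apply it to the square root of the conditional density of $O''$, and integrate over the observations. The formula for the Hellinger distance between Gaussian laws gives
$$\mathrm I(\theta;O''\mid W)\le C\sum_k\mathbb E\min\{1,\Sigma_k/\varepsilon^2\}. \tag{5.14}$$
Here
$$\Sigma_k=\sum_{i<n\tau}|\mathsf y_{i/n}-\mathsf y_{t(i)}|^2,\qquad \mathsf y=Y^\theta-Y^{\theta^k},$$
and $t(i)$ is the first time in the block of $i$.

Fix $\theta$, and write $\mathsf z=Z^\theta-Z^{\theta^k}$. Linearizing $f_{\theta^k}$, we have
$$-d\mathsf y=(\gamma\mathsf y+\beta\cdot\mathsf z+\varphi)\,dt-\mathsf z\cdot dW,\qquad |\varphi|\le h\,1_{\mathbb B_k}(X,Y^\theta,Z^\theta).$$
Let $T_k$ be the time that $(X,Y^\theta,Z^\theta)$ spends in $\mathbb B_k$ before $\tau$. The balls are disjoint, so $\sum_kT_k\le\tau$ for every terminal condition. By (2.2),
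$$|\mathsf y_t|+\int_0^t|\varphi_u|\,du\le h\,\mathbb E^\beta[T_k\mid\mathcal F_t].$$

Let $F_k$ be the event that the left side is at least $\bar h=hN^{\eta-1}$ at some time $t\le\tau$. Put $1/q=1-\eta/2$. The inequalities of Doob and Hölder give $P^\beta(F_k)\le CN^{1-\eta}\|T_k\|_q$. Also,
$$\frac1N\sum_k\|T_k\|_q\le\Big(\frac{\mathbb E\tau^q}{N}\Big)^{1/q},\qquad P(F_k)\le CP^\beta(F_k)^{1/2}.$$
Consequently,
$$\frac1N\sum_kP(F_k)\le CN^{-\eta/4}. \tag{5.15}$$

If $|\mathsf y_0|\ge\bar h$, then $F_k$ is certain. Otherwise, stop $\mathsf y$ when $F_k$ occurs or at $\tau$, whichever is first. Up to that time, $|\mathsf y|\le\bar h$ and $\int|\varphi|\le\bar h$. Itô's formula for $\mathsf y^2$, with $\mathbb E\tau\le C$, gives $\mathbb E\int|\mathsf z|^2dt\le C\bar h^2$.

The blocks are disjoint and have duration at most $1$. By the Itô isometry,
$$\mathbb E[\Sigma_k1_{F_k^c}]\le Cm\,\mathbb E\Big[\int(\mathsf y^2+|\mathsf z|^2)\,dt+\Big(\int|\varphi|\,dt\Big)^2\Big]\le Cm\bar h^2,$$
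where the integrals run up to the stopping time. Since $m\le2nN^{\eta-1}$,
$$\frac{m\bar h^2}{\varepsilon^2}\le\frac{2n}{\varepsilon^2}h^2N^{3\eta-3}\le C\Big(\frac{h^{1-\eta}}{a_n}\Big)^{3D+2}\longrightarrow0 .$$
Together with (5.14) and (5.15), this gives $\mathrm I(\theta;O''\mid W)=o(N)$ and proves the theorem. ∎
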